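# Optimal strong consistency rates for conditional functionals in convex models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the almost sure rates at which a continuous affine parameter, with values in any normed space, can be estimated. The model is assumed to be closed and convex and to have a center, a weak symmetry condition that forces its densities to be bounded. A nonincreasing sequence is such a rate if and only if it dominates the minimax rate in probability and passes an integral test involving only pairs of laws. The optimal strong rate is therefore the weak rate plus the Hellinger modulus of continuity at $(n^{-1}\log\log n)^{1/2}$. The proof rests on a finite-sample theorem: when likelihood ratios are bounded and parameter balls are convex, raising the confidence level costs only a two-point term, up to constants. No entropy condition is used. Applications cover conditional expectations with unknown design, translation invariant models, conditional df's on arbitrary sets and, for upper bounds, M- and L-smoothing.

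*Key words and phrases.* Strong uniform consistency rates, minimax rates, modulus of continuity, integral test, conditional functionals, reverse hypercontractivity.

## 1. Introduction, formulation and examples

Suppose that $(X,Y)$ has density $f(x,y)$ and that $X$ has density $f_0$. For a family of functions $\{\beta_t,\ t\in I\}$, put

$$d_t(x)=\int\beta_t(y)f(x,y)\,dy,\qquad r_t(x)=\frac{d_t(x)}{f_0(x)}=E\{\beta_t(Y)\mid X=x\}.\tag{1.1}$$

Härdle, Janssen and Serfling (1988) showed that, under monotonicity and moment conditions and Lipschitz conditions of order $\alpha$, suitable kernel estimators satisfy

$$\sup_{t\in I}\sup_{x\in J}|r_{tn}(x)-r_t(x)|=O\big((n^{-1}\log n)^{\alpha/(2\alpha+1)}\big)\quad\text{a.s.}\tag{1.2}$$

Other results of this kind are due to Mack and Silverman (1982), Giné and Guillou (2002) and Einmahl and Mason (2005). Each analyzes a particular type of estimator. Optimality is usually judged against the minimax bounds of Stone (1982).

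Two matters are left open. First, a minimax bound lets the law change with $n$, so it does not by itself limit an a.s. statement made at each fixed law. Second, these results give no general rule for when the best rate in probability can be had almost surely. It can in (1.2), whereas a sample mean picks up an iterated logarithm. We settle both matters for a broad class of convex models.

Let $Z_1,Z_2,\dots$ be i.i.d. with law $P\in\mathcal P$, and let $\theta$ map $\mathcal P$ into a normed space. Estimators $T$ may be randomized, and $\|T-u\|$ is required to be measurable for each $u$. Call a positive sequence $\{a_n\}$ a *strong rate* if there are estimators $T_n$, based on $Z_1,\dots,Z_n$, such that

$$\|T_n-\theta(P)\|=O(a_n)\quad\text{a.s., for every }P\in\mathcal P.$$

As in (1.2), the implied constant may depend on $P$ and on the sample sequence.

Let $R(n,\delta)$ be the infimum of those $a>0$ for which some estimator $T$ based on $n$ observations has $\sup_P\Pr_P\{\|T-\theta(P)\|>a\}\le\delta$. The *weak rate* is

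$$w_n=R(n,1/4).$$

With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, define the modulus of continuity and its inverse by

$$\omega(\varepsilon)=\sup\{\|\theta(P)-\theta(Q)\|:H(P,Q)\le\varepsilon\},$$

$$\eta(a)=\inf\{H(P,Q):\|\theta(P)-\theta(Q)\|>a\}.$$

Here $P,Q\in\mathcal P$ and $\inf\emptyset=\infty$.

Our main result, Theorem 2.3, concerns a continuous affine parameter on a closed convex model that has a center in the sense of (B.2) below. It states that a nonincreasing sequence $\{a_n\}$ is a strong rate if and only if

$$w_n=O(a_n)\quad\text{and}\quad\sum_{n}n^{-1}\exp\{-n\,\eta^2(Ca_n)\}<\infty\ \text{ for some }C.\tag{1.3}$$

In particular,

$$s_n=w_n+\omega(\ell_n),\qquad \ell_n=(n^{-1}\log\log n)^{1/2},\tag{1.4}$$

is a strong rate, and no sequence of smaller order is one. However large the index set may be, its complexity enters only through $w_n$.

The main step is Theorem 2.2. For bounded likelihood ratios and convex parameter balls, it gives

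$$R(Cn,\delta)\le 42\,w_n+\omega\big(2\{n^{-1}\log(4/\delta)\}^{1/2}\big),\tag{1.5}$$

with $C$ depending only on the likelihood ratio bound. Both terms are necessary.

**EXAMPLE 1.** *Linear functionals.* The family $\{d_t(x),\ t\in I,\ x\in J\}$, with the supremum norm, is an affine parameter. So is $\{r_t(x)\}$ when the design density is fixed. Densities, their derivatives and linear inverse problems, in any norm, are of the same type.

**EXAMPLE 2.** *Unknown design.* The ratio $r_t=d_t/f_0$ is then not affine. Under a nondegeneracy condition, (1.3) still characterizes its strong rates (Proposition 3.1).

**EXAMPLE 3.** *Translation invariant models.* Suppose that a model as above is invariant under shifts of $x$ on a torus and has bounded conditional second moments. Then the weak uniform rate is itself a strong rate, provided that it exceeds $n^{-1/2}$ by a power of $\log n$ (Theorem 3.1). Thus the absence of a penalty in (1.2) does not depend on Lipschitz smoothness or on any structure of $\{\beta_t\}$.

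**EXAMPLE 4.** *M-smoothing.* Conditional quantiles and other M-functionals are not affine, but their parameter balls are convex. Hence (1.5) applies to them (Section 3.5).

Several special cases and ingredients are known. For real linear functionals on convex classes, Donoho and Liu (1991) showed that $\omega$ governs the minimax rate, and Juditsky and Nemirovski (2009) treated prescribed confidence levels. For Hellinger loss, Le Cam (1973) and Birgé (1983) obtained deviation bounds under entropy conditions, by testing the points of a net against each other. Lugosi and Mendelson (2019) proved two-term bounds for the mean of a random vector. Ma, Verchand and Samworth (2024) developed lower bounds for $R(n,\delta)$ and matched them in particular problems.

The usual general device for raising confidence is a median of independent copies [Nemirovsky and Yudin (1983)]. It divides the sample size by $\log(1/\delta)$, and so would put a superfluous iterated logarithm into (1.2). Iterated logarithm lower bounds for sequential procedures go back to Farrell (1964); see also Duchi and Haque (2024). Lower bounds at a fixed regression function were studied by Antos, Györfi and Kohler (2000). We know of no earlier form of (1.3) or (1.5) for general models and norms.

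To prove (1.5), we replace the net of Le Cam and Birgé by a random list of only $O(1/\delta)$ points. The list comes from applying a stable version of the minimax estimator to many overlapping subsamples. An inequality of reverse hypercontractive type shows that, with high probability, a nonnegligible fraction of these subsamples give a good answer. Section 2 contains the general theory, Section 3 the applications and Section 4 the construction of the list. Our estimators depend on the model and are not meant for computation.

## 2. General results on optimal strong rates

The finite-sample results use the first two of the following conditions, and the integral test uses the last two.

**ASSUMPTIONS.**

(A.1) For some probability measure $\nu$ and some $M<\infty$, every $P\in\mathcal P$ has a density with $M^{-1}\le dP/d\nu\le M$.

(A.2) Every set $\{P\in\mathcal P:\|\theta(P)-u\|\le a\}$ is convex.

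(B.1) $\mathcal P$ is convex and closed in total variation, and $\theta$ is affine, nonconstant and continuous in total variation.

(B.2) There are a law $P_0\in\mathcal P$, called a *center*, and a constant $D\ge2$ such that $P_0+(P-P')/D\in\mathcal P$ for all $P,P'\in\mathcal P$.

**REMARKS 2.1.** (i) Condition (B.2) holds for the set of all $P_0$-densities $p$ with $c_1\le p\le c_2$ and $N(p-1)\le L$. Here $0\le c_1<1<c_2<\infty$, and $N$ is any seminorm, such as a smoothness seminorm in $x$.

(ii) Taking $P=P_0$ in (B.2) shows that all $P_0$-densities in $\mathcal P$ are at most $D+1$. Consequently $Q=P_0+(P-P')/D$ satisfies

$$\chi^2(Q,P_0)=D^{-2}\int(p-p')^2dP_0\le 4(D+1)D^{-2}H^2(P,P')\le3H^2(P,P').\tag{2.1}$$

(iii) Under (B.1), $\theta$ is bounded, being affine and bounded near one point. The convexity of $H^2$ gives $H^2(P,P+(Q-P)/C)\le H^2(P,Q)/C$ for $C\ge1$. Hence

$$\eta^2(Ca)\ge C\eta^2(a),\qquad \omega(\varepsilon)\le C\omega(C^{-1/2}\varepsilon),\qquad C\ge1.\tag{2.2}$$

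We shall also use a consequence of the Cauchy–Schwarz inequality. For any event $E$ determined by $n$ observations and the auxiliary randomization,

$$\Pr\nolimits_{P_0}(E)\ge \Pr\nolimits_Q(E)^2\exp\{-n\chi^2(Q,P_0)\}.\tag{2.3}$$

Our basic tool needs no convexity and no condition on $\theta$.

**THEOREM 2.1.** *Assume* (A.1), *and put $m=\lceil4M^8\rceil$. Let $a>w_n$ and $0<\delta<1$. From $mn$ observations one can select a subset $\mathcal L$ of a fixed finite subset of $\theta(\mathcal P)$ so that $|\mathcal L|\le4/\delta$ and*

$$\Pr\nolimits_P\{\|u-\theta(P)\|\le14a\text{ for some }u\in\mathcal L\}\ge1-\delta,\qquad P\in\mathcal P.$$

We postpone the proof to Section 4.

**THEOREM 2.2.** *Assume* (A.1) *and* (A.2), *and put $m=\lceil4M^8\rceil$. For all $n\ge1$ and $0<\delta<1$,*

$$R((m+1)n,\delta)\le42\,w_n+\omega\big(2\{n^{-1}\log(4/\delta)\}^{1/2}\big).\tag{2.4a}$$

*Conversely, in any model and for $e^{-8n}\le\delta\le1/8$,*

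$$R(n,\delta)\ge\max\Big\{w_n,\ \tfrac12\,\omega\big(\{(8n)^{-1}\log(1/\delta)\}^{1/2}\big)\Big\}.\tag{2.4b}$$

**PROOF.** We use the following testing theorem [Le Cam (1986), Section 16.4]. If two dominated convex sets of laws are at Hellinger distance at least $\varepsilon$, then some test based on $n$ observations has both error probabilities at most $\exp(-n\varepsilon^2/2)$, uniformly over the two sets.

Let $a>w_n$ and $\varepsilon=2\{n^{-1}\log(4/\delta)\}^{1/2}$. Apply Theorem 2.1, at level $\delta/2$, to the first $mn$ observations. For $u\in\mathcal L$, put

$$\mathcal A_u=\{Q\in\mathcal P:\|\theta(Q)-u\|\le14a\}.$$

If $\|u-u'\|>28a+\omega(\varepsilon)$, the convex sets $\mathcal A_u$ and $\mathcal A_{u'}$ are at Hellinger distance at least $\varepsilon$. Test every such pair with the remaining $n$ observations. Let $T$ be the first member of $\mathcal L$ that loses no test, or a fixed point if there is none.

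Suppose that $P\in\mathcal A_{u_*}$ for some $u_*\in\mathcal L$. Given $\mathcal L$, the probability that $u_*$ loses a test is at most $(8/\delta)(\delta/4)^2=\delta/2$. If it loses none, then $T$ was not tested against $u_*$, and so

$$\|T-\theta(P)\|\le28a+\omega(\varepsilon)+14a.$$

Letting $a\downarrow w_n$ gives (2.4a).

Inequality (2.4b) is the usual two-point bound. If $H^2(P,Q)\le(8n)^{-1}\log(1/\delta)\le1$, the error probabilities of any test between $P^n$ and $Q^n$ sum to at least

$$\tfrac12\{1-H^2(P,Q)/2\}^{2n}\ge\tfrac12\delta^{1/4}>2\delta.$$

Hence $R(n,\delta)\ge\frac12\|\theta(P)-\theta(Q)\|$. The bound $R(n,\delta)\ge w_n$ is immediate. □

**COROLLARY 2.1.** *Assume* (A.1) *and* (A.2). *There are $c,C>0$, depending only on $M$, such that $w_{\lceil cn\rceil}+\omega(C\ell_n)$ is a strong rate whenever it is positive and finite.*

**PROOF.** For $(m+1)2^k\le n<(m+1)2^{k+1}$, use one estimator supplied by (2.4a), with $2^k$ in place of $n$ and $\delta=k^{-2}$. Then apply the Borel–Cantelli lemma. □

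**REMARK 2.2.** Without (A.1), no inequality of the form (2.4a) holds with universal constants, even for an affine parameter on a convex model.

Fix an integer $C$ and a number $A>0$, and let $\pi=A/n\le1/2$. For $1\le j\le N$, let $P_j$ produce the label $j$ with probability $\pi$. Otherwise let it produce a uniformly distributed vector in $\{-1,1\}^N$, conditioned to have $j$th coordinate $1$. On the convex hull of the $P_j$, put $\theta(\sum v_jP_j)=v$, with the maximum norm.

The label counts, divided by $A$, estimate $v$ with mean squared Euclidean error at most $1/A$. Hence $w_n\le2A^{-1/2}$. The $j$th sign, set to $0$ on labels, has mean $(1-\pi)v_j$. Hence $\omega(\varepsilon)\le4\varepsilon$.

Among $Cn$ observations, however, no label appears with probability at least $e^{-2CA}$. Given that event, the data have density at most $2^{Cn}$ with respect to the uniform law. The probability of identifying $j$, averaged over $j$, is then at most $2^{Cn}/N$. For large $N$ and $\delta=e^{-2CA}/3$, it follows that $R(Cn,\delta)\ge1/2$. Both terms on the right of (2.4a) become arbitrarily small when first $A$ and then $n$ is taken large.

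We now come to the main result.

**THEOREM 2.3.** *Assume* (B.1) *and* (B.2). *For a positive nonincreasing sequence $\{a_n\}$, the following are equivalent.*

(a) *$\{a_n\}$ is a strong rate.*

(b) *For some estimators $T_n$ and some $C<\infty$,*

$$\inf_{P\in\mathcal P}\Pr\nolimits_P\{\|T_n-\theta(P)\|\le Ca_n\text{ for all }n\}\ge3/4.$$

(c) *Condition* (1.3) *holds.*

**PROOF.** Group the terms of the series in (1.3) into dyadic blocks, and use monotonicity and (2.2). This shows that the series converges for some $C$ if and only if

$$\sum_k\exp\{-2^k\eta^2(Ca_{2^k})\}<\infty\quad\text{for some }C.\tag{2.5}$$

*(a) implies (b).* Let $T_n$ attain the strong rate. For each positive integer $C$, let $\mathcal E_C$ be the set of $P\in\mathcal P$ for which

$$\Pr\nolimits_P\{\|T_n-\theta(P)\|\le Ca_n\text{ for all }n\}\ge3/4.$$

These sets cover $\mathcal P$.

They are also closed. Let $P_j\in\mathcal E_C$ and $P_j\to P$. Then $\theta(P_j)\to\theta(P)$, and $P_j^N\to P^N$ in total variation for each $N$. Thus, for all $N$ and all $\varepsilon>0$,

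$$\Pr\nolimits_P\{\|T_n-\theta(P)\|\le Ca_n+\varepsilon\text{ for all }n\le N\}\ge3/4.$$

Letting $\varepsilon\downarrow0$ and then $N\to\infty$ gives $P\in\mathcal E_C$.

By Baire's theorem, some $\mathcal E_C$ contains a relative neighborhood of a law $P_*$. It therefore contains $(1-\lambda)P_*+\lambda\mathcal P$ for some $\lambda>0$.

Given a sample from any $P\in\mathcal P$, replace each observation independently, with probability $1-\lambda$, by a draw from $P_*$. Let $T_n'$ be the value of $T_n$ on the new data. The estimators $\lambda^{-1}\{T_n'-(1-\lambda)\theta(P_*)\}$ then satisfy (b) with constant $C/\lambda$.

*(b) implies (c).* Absorb $C$ into $a_n$. Clearly $w_n\le a_n$. For the series we adapt the change of measure argument used in sequential testing [Farrell (1964)]. Let

$$\tau=\inf\{n:\|T_n-\theta(P_0)\|>a_n\},$$

so that $\Pr_{P_0}(\tau<\infty)\le1/4$. Put $u_k=1+3\cdot2^k\eta^2(2Da_{2^k})$, and consider only those $k$ for which $u_k$ is finite. By the definition of $\eta$, (B.2) and (2.1), there is $Q_k\in\mathcal P$ with

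$$\|\theta(Q_k)-\theta(P_0)\|>2a_{2^k},\qquad\chi^2(Q_k,P_0)\le2^{-k}u_k.$$

The first inequality and (b) give $\Pr_{Q_k}(\tau\le2^k)\ge3/4$.

Let $t_k=2^k/(10u_k)$. The laws of the first $\lfloor t_k\rfloor$ observations under $Q_k$ and $P_0$ differ on any event by at most $\frac12(e^{1/10}-1)^{1/2}<1/4$. Hence $\Pr_{Q_k}(\tau\le t_k)\le1/2$. The event $W_k=\{t_k<\tau\le2^k\}$ thus has $Q_k$-probability at least $1/4$, and (2.3) gives

$$\Pr\nolimits_{P_0}(W_k)\ge e^{-u_k}/16.$$

On $W_k$ we have $u_k^{-1}<10\tau2^{-k}$ and $2^k\ge\tau$. Summing the geometric series shows that $\sum_ku_k^{-1}1_{W_k}\le20$. Taking expectations under $P_0$, we obtain

$$\sum_ke^{-2u_k}\le\sum_ku_k^{-1}e^{-u_k}\le320.$$

By (2.2), this yields (2.5) with $C=12D$.

*(c) implies (a).* Choose $C$ so that (2.5) holds and $w_n\le Ca_n$ for all $n$. For $0<\lambda\le1/2$, put

$$\mathcal P_\lambda=(1-\lambda)P_0+\lambda\mathcal P\subset\mathcal P.$$

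This model satisfies (A.2), and it satisfies (A.1) with $\nu=P_0$ and $M=D+1$. Its weak rate and modulus are no larger than those of $\mathcal P$. The corresponding $m$ does not depend on $\lambda$, so we may put $B=16(m+1)$ and $\lambda=1/(4B)$.

Let $e_k=\min\{1,\eta(Ca_{2^k})\}$ and $\delta_k=4\exp(-2^ke_k^2)$. Then $\sum\delta_k<\infty$. For large $k$ we have $e_k>0$, and hence $\omega(e_k/2)\le Ca_{2^k}$. Apply (2.4a) to $\mathcal P_\lambda$, with $n=16\cdot2^k$ and $\delta=\delta_k$. This gives an estimator $S_k$, based on $B2^k$ observations, whose error exceeds $44Ca_{2^k}$ with probability at most $\delta_k$.

From data with law $P$, generate an i.i.d. sequence with law $(1-\lambda)P_0+\lambda P$. At each step, take the next unused observation with probability $\lambda$, and otherwise draw from $P_0$. Compute $S_k$ from the first $B2^k$ terms. Almost surely, for all large $k$, these terms use at most $2^{k-1}$ of the original observations.

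For $2^{k-1}<n\le2^k$, put

$$T_n=\theta(P_0)+\lambda^{-1}\{S_k-\theta(P_0)\}$$

if at most $n$ original observations are needed, and $T_n=\theta(P_0)$ otherwise. By the Borel–Cantelli lemma, almost surely for all large $n$,

$$\|T_n-\theta(P)\|\le44C\lambda^{-1}a_{2^k}\le44C\lambda^{-1}a_n.\qquad\square$$

**COROLLARY 2.2.** *Assume* (B.1) *and* (B.2). *The sequence $s_n$ in* (1.4) *is a strong rate, and no sequence $a_n=o(s_n)$ is one.*

**PROOF.** For large $n$, the sequence $s_n$ is positive and nonincreasing, and $\eta(s_n)\ge\ell_n$. By (2.2), $n\eta^2(2s_n)\ge2\log\log n$. Thus (1.3) holds.

Suppose that $a_n=o(s_n)$ is a strong rate. On replacing it by $\sup_{j\ge n}a_j$, we may take it to be nonincreasing. Then $w_n=O(a_n)=o(s_n)$, and so $a_n=o(\omega(\ell_n))$. For every $C$ it follows that $\eta(Ca_n)\le\ell_n$ for large $n$. The terms of the series in (1.3) are then at least $1/(n\log n)$, a contradiction. □

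**REMARKS 2.3.** (i) The proof that (c) implies (a) uses (B.2) only through the bound $P\le(D+1)P_0$. It therefore applies to convex shape-restricted classes with such a bound, even if they have no center.

(ii) Suppose that a fixed Markov kernel maps $\mathcal P$ into a subfamily satisfying (B.1) and (B.2), without changing $\theta$. The two families then have the same strong rates and the same $w_n$, $\omega$ and $\eta$. Thus (1.3) again characterizes the strong rates. For example, a response in $[-1,1]$ may be rounded at random to $\pm1$ without changing its regression function.

(iii) The functions $\beta_t$ may be unbounded, but the densities must have a common envelope. Models with unbounded responses that are restricted only by moment conditions are not covered.

## 3. Optimal strong rates in some applications

From Section 3.2 on, $\mathcal P$ is a family of joint densities for which each $d_t$ has a continuous version. We write $d$ and $r$ for the families in (1.1), with the supremum norm over $I\times J$.

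### 3.1. A single functional

The following is the a.s. counterpart of the theorem of Donoho and Liu (1991).

**COROLLARY 3.1.** *Assume* (B.1) *and* (B.2), *with $\theta$ real. Then $\omega(\ell_n)$ is a strong rate, and no sequence of smaller order is one.*

**PROOF.** By Corollary 2.2, it suffices to show that $w_n=O(\omega(\varepsilon))$ for $\varepsilon=n^{-1/2}$. We recall the standard duality argument.

Regard $\mathcal K=\mathcal P-\mathcal P$ as a subset of $L_2(P_0)$, with gauge $\|\cdot\|_{\mathcal K}$. Let $\Lambda$ be the linear functional that $\theta$ induces on its span. By (B.2), $|\Lambda g|\le D\omega(\varepsilon)$ whenever $g\in\mathcal K$ and $\|g\|_2\le\varepsilon$. Hence

$$|\Lambda g|\le D\omega(\varepsilon)\{\|g\|_{\mathcal K}+\|g\|_2/\varepsilon\}.$$

The Hahn–Banach theorem gives a function $\phi$ such that $\|\phi\|_2\le D\omega(\varepsilon)/\varepsilon$ and $|\Lambda g-\int\phi g\,dP_0|\le D\omega(\varepsilon)$ on $\mathcal K$. The estimator $\theta(P_0)+n^{-1}\sum\phi(Z_i)-\int\phi\,dP_0$ then has bias and standard deviation $O(\omega(\varepsilon))$. □

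### 3.2. Conditional functionals with unknown design

Härdle, Janssen and Serfling (1988) treat $r$ by estimating its numerator and denominator separately. In the convex models considered here, this loses nothing.

**PROPOSITION 3.1.** *Let $\{\beta_t\}$ contain the constant $1$, and assume* (B.1) *and* (B.2) *for $d$. Suppose that $f_0$ is bounded away from zero on $J$, uniformly over $\mathcal P$. Suppose also that two laws $P_1,P_2\in\mathcal P$ have the same design density and satisfy*

$$\inf_{x\in J}\sup_{t\in I}|d_t(x;P_1)-d_t(x;P_2)|>0.\tag{3.1}$$

*Then $r$ and $d$ have the same strong rates, and their weak rates have the same order. The criterion* (1.3) *and Corollary 2.2 hold for $\theta=r$.*

**PROOF.** Fix $0<\lambda<1$, and put $P^{(i)}=\lambda P+(1-\lambda)P_i$. Then

$$r_t(x;P^{(1)})-r_t(x;P^{(2)})=\frac{(1-\lambda)\{d_t(x;P_1)-d_t(x;P_2)\}}{\lambda f_0(x;P)+(1-\lambda)f_0(x;P_1)}.$$

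By (3.1) and the boundedness of $d$, the denominator is recovered from the left side in a Lipschitz manner. Multiplying it by $r_t(x;P^{(1)})$ recovers $\lambda d_t(x;P)+(1-\lambda)d_t(x;P_1)$. Hence, for all $P,Q\in\mathcal P$,

$$c\|r(P)-r(Q)\|\le\|d(P)-d(Q)\|\le C_\lambda\max_{i=1,2}\|r(P^{(i)})-r(Q^{(i)})\|.\tag{3.2}$$

Mixing does not increase $H$. So the two moduli have the same order, and the two functions $\eta$ agree up to constant factors in their arguments.

Samples from $P^{(1)}$ and $P^{(2)}$ can be simulated from a sample from $P$. Given estimators of either $d(P)$ or the pair $r(P^{(1)}),r(P^{(2)})$, choose an approximate minimum distance fit $Q$ from a countable dense subset of $\mathcal P$. By (3.2), this transfers strong rates in both directions. It also gives $w_n(r)=O(w_n(d))$.

For the reverse bound, let $a>w_n(r)$. Choose $G$ so that a binomial$(G,3/4)$ variable exceeds $G/2$ with probability at least $15/16$, and put $\lambda=1/(16G)$. For each $i$, simulate $G$ independent samples of size $n$ from $P^{(i)}$, as in the last part of the proof of Theorem 2.3. By Markov's inequality, this needs more than $n$ original observations with probability at most $1/8$.

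Estimate $r$ from each sample with radius $a$ and confidence $3/4$. Select $Q$ from the dense subset so that, for both $i$, a majority of the estimates lie within $2a$ of $r(Q^{(i)})$. With probability at least $3/4$, such a $Q$ exists and satisfies $\max_i\|r(Q^{(i)})-r(P^{(i)})\|\le3a$. Hence $w_n(d)\le3C_\lambda a$. □

### 3.3. Translation invariant models

We use a standard lower bound.

**LEMMA 3.1.** *Let $P_0,Q_1,\dots,Q_N\in\mathcal P$ have parameter values at mutual distances at least $\Delta$. If $n\chi^2(Q_j,P_0)\le\log(2N)$ for all $j$, then $w_n\ge\Delta/2$.*

**PROOF.** Otherwise some estimator has disjoint success events $E_0,\dots,E_N$, each of probability at least $3/4$ under its own law. By (2.3), $\sum_{j\ge1}\Pr_{P_0}(E_j)\ge9/32$. This contradicts $\Pr_{P_0}(E_0)\ge3/4$. □

Consider the second moment condition

$$\int\beta_t^2(y)f(x,y)\,dy\le M_0\quad\text{for a.e. }x,\text{ all }t\in I\text{ and all }f\in\mathcal P.\tag{3.3}$$

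By the Cauchy–Schwarz inequality, it implies

$$\int\{d_t(x;P)-d_t(x;Q)\}^2dx\le4M_0H^2(P,Q).\tag{3.4}$$

**THEOREM 3.1.** *Let $X$ take values in a torus of unit volume, and let $J$ be the whole torus. Assume* (3.3), *and assume* (B.1) *and* (B.2) *for $d$. Suppose that $\mathcal P$ and $P_0$ are invariant under translations of $x$. Then*

$$w_n+n^{-1/2}(\log n)^\gamma$$

*is a strong rate for every $\gamma>0$. In particular, if $w_n\ge n^{-1/2}(\log n)^\gamma$ for some $\gamma>0$ and all large $n$, then a nonincreasing sequence $\{a_n\}$ is a strong rate if and only if $w_n=O(a_n)$.*

**PROOF.** Fix $0<\gamma\le1$. Put $\varepsilon=(\gamma/3)^{1/2}\ell_n$ and $N=\lceil(\log n)^\gamma\rceil$. Choose $P,P'$ with $H(P,P')\le\varepsilon$, and choose $t$ and $x_0$, so that $g=d_t(\cdot;P)-d_t(\cdot;P')$ satisfies

$$G=|g(x_0)|\ge\omega(\varepsilon)/2.$$

Suppose that $G\ge\varepsilon(\log n)^\gamma$. By (3.4), the set $V=\{v:|g(x_0+v)|>G/2\}$ has measure at most $16M_0(\log n)^{-2\gamma}$. This is less than $1/N$ for large $n$. We may therefore choose $v_1,\dots,v_N$ successively so that $v_j-v_i\notin V$ for $i<j$.

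Let $Q_j$ be the translate of $P_0+(P-P')/D$ by $v_j$. Evaluating $d_t$ at the points $x_0+v_j$ shows that $P_0,Q_1,\dots,Q_N$ have parameter values at mutual distances at least $G/(2D)$. By (2.1), $n\chi^2(Q_j,P_0)\le3n\varepsilon^2\le\log N$. Lemma 3.1 gives $w_n\ge G/(4D)$.

Whether or not the supposition holds, we thus have

$$\omega(\varepsilon)\le8Dw_n+2\varepsilon(\log n)^\gamma.$$

By (2.2), $\omega(\ell_n)\le(3/\gamma)\omega(\varepsilon)$. Hence $s_n=O(w_n+n^{-1/2}(\log n)^{2\gamma})$. Since $\gamma$ can be arbitrarily small, Corollary 2.2 and Theorem 2.3 complete the proof. □

The same conclusions hold for $r$ if the design is uniform, or under the conditions of Proposition 3.1.

### 3.4. The conditional df on an arbitrary set

Take $\beta_t(y)=1\{y\le t\}$ for $-\infty<t\le\infty$, so that $r_t(x)=F(t\mid x)$. Fix a density $g$ on $\mathbb R$ and constants $\kappa>1$, $L>0$ and $0<\alpha\le1$. Let $\mathcal P$ consist of the densities on $[0,1]\times\mathbb R$ that satisfy

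$$\kappa^{-1}g(y)\le f(x,y)\le\kappa g(y),\qquad\sup_t|d_t(x)-d_t(x')|\le L|x-x'|^\alpha.\tag{3.5}$$

Let $J$ be any nonempty subset of $[0,1]$. Write $N(b)$ for the largest number of points of $J$ at mutual distances greater than $b$, and put

$$b_n=\inf\{b>0:nb^{2\alpha+1}\ge\log(2N(b))\}.$$

**THEOREM 3.2.** *In the model* (3.5), *a positive sequence $a_n\downarrow0$ is a strong rate for $F(t\mid x)$, uniformly in $t$ and in $x\in J$, if and only if*

$$b_n^\alpha=O(a_n)\quad\text{and}\quad\sum_nn^{-1}\exp\{-Cna_n^{2+1/\alpha}\}<\infty\ \text{ for some }C.$$

*The weak rate has order $b_n^\alpha$, and the optimal strong rate* (1.4) *has order $b_n^\alpha+(n^{-1}\log\log n)^{\alpha/(2\alpha+1)}$.*

**PROOF.** The model is closed and convex, and it has the center $f(x,y)=g(y)$.

If a difference of two functions $d_t$ exceeds a small number $a$ at some point, then it exceeds $a/2$ on an interval of length $(a/4L)^{1/\alpha}$. By (3.4), $\eta^2(a)\ge ca^{2+1/\alpha}$ for the parameter $d$. In particular, $d$ is continuous.

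Let $\zeta(y)$ equal $1$ below a median of $g$ and $-1$ above it. For small $c$, the densities $g(y)\{1\pm c\zeta(y)\}$ satisfy (3.1). By Proposition 3.1, it suffices to treat $d$.

For $x_j\in J$ and small $b$, the density

$$f_j(x,y)=g(y)\big\{1+\min(1,L)\,(b/2-|x-x_j|)_+^\alpha\,\zeta(y)\big\}$$

belongs to $\mathcal P$. Its $\chi^2$ divergence from the center is at most $b^{2\alpha+1}$, and it changes $d$ at $x_j$ by a constant multiple of $b^\alpha$. Hence $\eta^2(a)\asymp a^{2+1/\alpha}$ as $a\to0$. Now take $b=b_n/2$ and $N(b)$ points $x_j$ more than $b$ apart. Lemma 3.1 gives $w_n\ge cb_n^\alpha$.

For the upper bound, take $b=2b_n$ and $N(b)$ points of $J$ more than $b$ apart. They form a $b$-net of $J$. For each net point choose an interval $W\subset[0,1]$ of length $b$ that contains it. At the points $x$ nearest to that net point, estimate $d_t(x)$ by

$$(nb)^{-1}\#\{i:X_i\in W,\ Y_i\le t\}.$$

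The bias is at most $L(2b)^\alpha$. Apply Bernstein's inequality to the number of $X_i$ in $W$, and the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on that number. A union bound shows that, with probability at least $3/4$, the stochastic error is everywhere at most

$$C\{\log(2N(b))/(nb)\}^{1/2}\le Cb^\alpha.$$

Thus $w_n\asymp b_n^\alpha$, and Theorem 2.3 and Corollary 2.2 apply. □

For a nondegenerate interval $J$, we recover the rate in (1.2). It cannot be improved, even with constants that depend on the law. For $J=\{2^{-k}:k\ge1\}$, the weak and strong rates both have order $(n^{-1}\log\log n)^{\alpha/(2\alpha+1)}$. For finite $J$ the strong rate keeps that order, while the weak rate drops to $n^{-\alpha/(2\alpha+1)}$.

### 3.5. M- and L-smoothing

Let $\psi$ be bounded and nondecreasing, and put $\beta_t(y)=\psi(y-t)$. Suppose that $t\mapsto d_t(x;P)$ has a unique zero $\theta(x;P)$, which is bounded in $x\in J$. Then $\|\theta(P)-u\|\le a$ is equivalent to

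$$d_{u(x)-a}(x;P)\ge0\ge d_{u(x)+a}(x;P),\qquad x\in J.$$

These conditions are linear in $P$, so (A.2) holds on every convex model. The same is true if the supremum also runs over a family of functions $\psi$, as it does for a range of conditional quantiles.

Under (A.1), Theorem 2.2 and Corollary 2.1 therefore convert the weak uniform rate into a strong one, at the cost of the modulus term alone. For kernel M-smoothers, weak rates were obtained by Härdle and Luckhaus (1984) and strong rates by Härdle, Janssen and Serfling (1988).

For the family of indicators in Section 3.4, the estimators in Proposition 3.1 can be taken to be genuine conditional df's. Their strong rates pass to trimmed L-smoothers by Theorem 3.3 of the latter paper, under its boundedness conditions on the weight function and the quantiles. We do not assert the necessity of (1.3) for M- or L-functionals.

## 4. Proof of Theorem 2.1

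Call a measurable function $F\ge0$ of $n$ observations *$K$-stable* if, for each $i$,

$$F(z_1,\dots,z_i,\dots,z_n)\le K\,F(z_1,\dots,z_i',\dots,z_n)\quad\nu^{n+1}\text{-a.e.}\tag{4.1}$$

Sums and averages of $K$-stable functions are $K$-stable.

We first replace a minimax estimator by a stable one. The observation that posterior sampling is stable under bounded likelihoods comes from work on differential privacy [Dimitrakakis, Nelson, Mitrokotsa and Rubinstein (2014); Wang, Fienberg and Smola (2015)].

**LEMMA 4.1.** *Assume* (A.1), *and let $a>w_n$. There are a finite $2a$-net $\mathcal N\subset\theta(\mathcal P)$ and $M^4$-stable functions $q_u$, $u\in\mathcal N$, such that $\sum_uq_u=1$ and*

$$S(q,P):=\sum_{u:\ \|u-\theta(P)\|\le4a}\int q_u\,dP^n\ge\tfrac12,\qquad P\in\mathcal P.\tag{4.2}$$

**PROOF.** Choose $T$ with $\Pr_P\{\|T-\theta(P)\|\le a\}\ge3/4$ for all $P$. When the data have law $\nu^n$, each of these events has probability at least $\frac34M^{-n}$. Parameter values more than $2a$ apart give disjoint events. Hence a maximal subset $\mathcal N$ of $\theta(\mathcal P)$ with mutual distances greater than $2a$ is finite, and it is a $2a$-net. Assign to each $P$ a point $u(P)\in\mathcal N$ within $2a$ of $\theta(P)$.

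Let $\pi$ be a finitely supported prior on $\mathcal P$. Draw $P$ from $\pi$, the data from $P^n$ and then $P'$ from the posterior. The pairs $(P,T)$ and $(P',T)$ have the same law. So with probability at least $1/2$, both $\theta(P)$ and $\theta(P')$ lie within $a$ of $T$. In that case $\|u(P')-\theta(P)\|\le4a$.

The conditional probability that $u(P')=u$, given the data $z$, is

$$q_u^\pi(z)=\frac{\sum_{P:\,u(P)=u}\pi(P)\prod_ip(z_i)}{\sum_P\pi(P)\prod_ip(z_i)},\qquad p=\frac{dP}{d\nu}.$$

Changing one $z_i$ changes the numerator and the denominator by factors of at most $M^2$ each. Thus $q_u^\pi$ is $M^4$-stable, and $\sum_P\pi(P)S(q^\pi,P)\ge1/2$.

Let $\mathcal Q$ be the set of vectors $(q_u)\in L_\infty(\nu^n)^{\mathcal N}$ whose components are nonnegative, are $M^4$-stable and sum to $1$. Each of these conditions can be tested by integration against nonnegative bounded functions. Hence $\mathcal Q$ is convex and weak\* compact. Each $S(\cdot,P)$ is affine and weak\* continuous.

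By the minimax theorem [Sion (1958)], for every finite subfamily of $\mathcal P$ there is $q\in\mathcal Q$ satisfying (4.2) on that subfamily. By compactness, a single $q$ serves for all of $\mathcal P$. We choose versions of the $q_u$ that are nonnegative and sum to $1$ everywhere. □

Now arrange $mn$ independent observations with law $P$ in an array $Z_{ij}$, $1\le i\le n$, $1\le j\le m$. For a function $F$ of $n$ observations, let $\bar F$ be its average over all ways of taking one observation from each row:

$$\bar F=m^{-n}\sum_{j_1,\dots,j_n}F(Z_{1j_1},\dots,Z_{nj_n}).$$

The next inequality, and its proof by induction on coordinates, are modeled on reverse hypercontractivity [Borell (1982); Mossel, Oleszkiewicz and Sen (2013)]. Those results average over fresh draws from the underlying law, which are not available to an estimator. Stability allows subsampling to take their place.

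**LEMMA 4.2.** *Let $P\ll\nu$, let $F$ be bounded and $K$-stable, and let $m\ge4K^2$. Then*

$$E(1/\bar F)\le\Big(\int F^{1/2}\,dP^n\Big)^{-2}.\tag{4.3}$$

**PROOF.** We may take $K\ge1$. By adding a positive constant to $F$ and then letting it decrease to $0$, we may also assume that $F$ is bounded away from zero.

First let $n=1$, and normalize so that $\int F\,dP=1$. Then $K^{-1}\le F\le K$ a.s. Put

$$v=\operatorname{Var}(F^{1/2})=1-\Big(\int F^{1/2}dP\Big)^2.$$

Since $|s-s'|\le2K^{1/2}|s^{1/2}-s'^{1/2}|$ on $[0,K]$, we have $\operatorname{Var}F\le4Kv$. Also $E\bar F=1$ and $\bar F\ge K^{-1}$. Therefore

$$E\frac1{\bar F}=1+E\frac{(\bar F-1)^2}{\bar F}\le1+\frac{4K^2v}{m}\le1+v\le\frac1{1-v}.$$

This is (4.3) for $n=1$.

Now assume (4.3) for $n-1$. Let $G(z)$ be the average of $F(\cdot,z)$ over the first $n-1$ rows, and put

$$c(z)=\int F^{1/2}(\cdot,z)\,dP^{n-1},\qquad c=\int c(z)\,dP(z)=\int F^{1/2}dP^n.$$

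By Fubini's theorem, $F(\cdot,z)$ is $K$-stable for almost every $z$. The induction hypothesis then gives

$$E\{1/G(z)\}\le c(z)^{-2}.\tag{4.4}$$

Given the first $n-1$ rows, $G$ is almost surely $K$-stable, and $\bar F=m^{-1}\sum_jG(Z_{nj})$. Apply the case $n=1$, and then Jensen's inequality for the function $s^{-2}$ and the probability measure $c(z)\,dP(z)/c$. This gives

$$E\{1/\bar F\mid\text{first }n-1\text{ rows}\}\le\Big(\int G^{1/2}dP\Big)^{-2}\le c^{-2}\int\frac{c(z)^2}{G(z)}\,\frac{c(z)}{c}\,dP(z).$$

Taking expectations and using (4.4), we obtain $E(1/\bar F)\le c^{-2}$. □

**Completion of the proof of Theorem 2.1.** Take $\mathcal N$ and $q$ from Lemma 4.1, and put $K=M^4$, so that $m\ge4K^2$. The averages $\bar q_u$ are computed from the data alone, and they form a probability vector on $\mathcal N$. Call $u\in\mathcal N$ *heavy* if

$$\sum_{u':\ \|u'-u\|\le6a}\bar q_{u'}\ge\delta/4.$$

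Let $\mathcal L$ be a maximal set of heavy points at mutual distances greater than $12a$, selected by a fixed rule. The balls of radius $6a$ about its members are disjoint, so $|\mathcal L|\le4/\delta$.

Fix $P\in\mathcal P$, and let $F$ be the sum of the $q_u$ over those $u$ with $\|u-\theta(P)\|\le4a$. Then $F$ is $K$-stable and $0\le F\le1$. By (4.2),

$$\int F^{1/2}dP^n\ge\int F\,dP^n\ge\tfrac12.$$

Lemma 4.2 gives $E(1/\bar F)\le4$. By Markov's inequality, $\bar F\ge\delta/4$ with probability at least $1-\delta$.

On that event, any point of $\mathcal N$ within $2a$ of $\theta(P)$ is heavy. Such a point exists, and by maximality it lies within $12a$ of a member of $\mathcal L$. That member is within $14a$ of $\theta(P)$. □
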